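# Minimax Error of Decentralized Model Learning in ξ-dependent Networked Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A networked system is ξ-dependent if its transition kernel lies within total variation ξ of a product of local kernels. Here we ask whether $n$ agents that see only nearby data can learn a model with error close to ξ. We consider finite systems and independently sampled transitions in which every local context has probability at least ρ. The agents may share a random seed. For binary systems on bounded-degree graphs, with ξ and ρ below explicit constants, the minimax error with unlimited data under the worst sampling distribution is $1-n^{-\alpha}$ up to $O(\alpha\log(1/\xi))$, where $\alpha=\log(1-\xi)/\log(1-\rho)\asymp\xi/\rho$. In large networks, ξ is therefore amplified by $\rho^{-1}\log n$ until the error saturates, whereas locally learned product models amplify it by a factor of order $n$. A simple replay rule attains this rate. Its return bias for local policies on bounded-degree graphs is $O(\xi)$, uniformly in $n$. Finally, if the sampled states and actions are independent across agents with a known law, and ξ is below a threshold independent of $n$, a fault-tolerant form of rejection sampling removes the logarithm on such graphs.

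## Introduction

Scalable control of a network relies on locality. When each agent's next state is drawn independently given its neighborhood, value functions can be approximated from nearby information [1]. Ma et al. [2], following [3], relax this assumption by allowing the true kernel $p$ to be within total variation ξ of such an independent system $\bar p$. They bound the error of a learned model $\hat p$ by the dependency bias ξ plus the distance from $\hat p$ to $\bar p$, and conclude that an accurate model has error about ξ.

However, the data come from $p$, and each agent sees only a small part of them. An agent that observes a failure with frequency ξ cannot tell whether it belongs to the local dynamics or to a rare network-wide event. It therefore cannot identify its factor of $\bar p$. This raises a question: **how close to ξ can any decentralized model come, even with unlimited data?**

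Previous analyses leave this open. Bounds for approximately factored MDPs [4] and for multi-agent world models [5] measure misspecification against products of marginals. In total variation, such a product can be farther from $p$ than $\bar p$ is by a factor of order $n$. Robust statistics removes this factor for product distributions and certain Bayesian networks [6–8], with polynomial-time error $O(\xi\log(1/\xi))$ for binary products [8]. Those algorithms inspect all coordinates jointly, and the coordinatewise guarantee noted in [8] is $n\xi$. Work on non-interactive correlation and simulation [9,10] forbids communication but assumes a known source.

Here we determine the error for independently sampled records. Firstly, we give a replay rule that replaces the factor $n$ by $\rho^{-1}\log n$. Secondly, for binary systems of bounded degree under worst-case sampling, we prove a lower bound for all decentralized models that matches it, including the leading constant. Thirdly, we show that the logarithm is caused by correlations in the sampling distribution. Under known, independent sampling and small ξ, error $O(\xi)$ is attainable at every network size. Lastly, we turn both constructions into finite-sample return bounds.

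Several ingredients have antecedents. Seed-synchronized replay buffers appear in [11], the first-match rule is a form of min-wise sampling [12], and recombination of recorded transitions appears in [13,14]. The lower bound uses an approximate form of Odlyzko's subspace argument [15]. The second sampler combines von Neumann's recursive fault tolerance [16] with exact sampling in the style of Bernoulli factories [17]. Related robust sampling tasks are studied in [18,19].

## Synchronized Replay

Let $N_i$ be the neighborhood of agent $i$, including $i$. For a global state–action pair $x=(s,a)$, the *context* of agent $i$ is $x_i=(s_{N_i},a_i)$. The data are time-stamped records $(x^t,y^t)$, where $y^t$ is the next state. Record $t$ *matches* agent $i$ at query $x$ if $x_i^t=x_i$.

Both algorithms split the records into $W$ windows of equal length. At each simulated step, a fresh shared seed selects one window uniformly. Agent $i$ reads only its own entries $(x_i^t,y_i^t)$.

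**Algorithm 1 (first-match replay).** Use windows of length $\lceil\rho^{-1}\log(n/\xi)\rceil$. Agent $i$ outputs $y_i^t$ for the first matching $t$ in the selected window, or a default state if there is none.

The agents read a short common prefix of the window. A rare global event thus affects few simulated steps. A product model instead scatters fragments of that event over many steps.

**Tolerating contaminated records.** Suppose that each agent has at most $q\ge2$ states. Suppose also that the agents can be split into χ classes such that the sampled contexts within each class are mutually independent. Set

$$b=q+1,\qquad K=\lceil16b/\rho\rceil,\qquad D=\lceil\log_2(n/\xi)\rceil .$$

For a $b$-tuple $u$ of local states, let $\Phi(u)$ be its first entry that occurs at least twice. Let $\delta_i$ be the probability that fewer than $b$ of $K$ records match agent $i$ at the query. Write $e_y$ for the point mass at $y$.

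**Algorithm 2 (fault-tolerant replay).** In each window, give each class a complete $b$-ary tree of height $D$. Allot $K$ records to every internal node, with no record allotted twice. Agent $i$ assigns a default state to the leaves of its class's tree, evaluates the tree upward, and outputs the value at the root. At a node whose children have values $u=(u_1,\dots,u_b)$:

1. If fewer than $b$ of the node's records match, return $\Phi(u)$.
2. Otherwise, let $w=(w_1,\dots,w_b)$ be the next states in the first $b$ matching records. Using fresh private randomness, return a draw from

$$\frac1{1-\delta_i}\Big[\frac1b\sum_{j=1}^b e_{w_j}+\delta_i(b-1)e_{\Phi(w)}-\delta_i\sum_{j=1}^b e_{\Phi(w^{j\leftarrow u_j})}\Big],\tag{1}$$

where $w^{j\leftarrow u_j}$ is $w$ with its $j$th entry replaced by $u_j$.

The correction in Eq. (1) exactly cancels the influence of any one faulty child on the output distribution.

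## Results

**Model error.** The table gives the errors with unlimited data for binary systems. The degree and the data-sharing radius are bounded, ξ and ρ are small, and $n$ exceeds a fixed polynomial in $1/\xi$. Exact conditions are in Methods.

| Model | Sampling distribution | Best achievable error |
|---|---|---|
| Locally learned product | Any with coverage ρ | $\Theta(\min\{1,n\xi\})$ |
| Decentralized, shared seed | Worst with coverage ρ | $\Theta(\min\{1,\xi\rho^{-1}\log n\})$ |
| Decentralized, shared seed | Known, independent across agents, coverage ρ | $O(\xi/\rho)$ |

The second row has an exact limit. If $\xi\to0$ and $\alpha\log n\to\lambda$, with the other parameters fixed, the minimax error tends to $1-e^{-\lambda}$. Product models thus reach constant error at about $1/\xi$ agents, while the best decentralized models do so at $\exp(\Theta(\rho/\xi))$ agents.

**Origin of the logarithm.** Even under independent sampling, some agents typically wait a number of records logarithmic in $n$ for their first match. One might expect this delay alone to force the logarithm. The third row shows that it does not.

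**Return error.** For local policies, the bounds in [2] multiply local model errors by the sizes $|N_i^k|$ of the $k$-hop neighborhoods. First-match replay pays only $\log|N_i^k|$ (Theorem 4). This reflects a real difference between the models. In an epidemic example of degree four with discount $0.9$, local maximum likelihood has return bias $\Omega(\xi^{0.1})$, while replay has bias $O(\xi)$ (Proposition 2).

## Discussion

The parameter ξ measures how well a product of local kernels can represent a system. The error that local agents can actually attain also depends on how their simulations are coordinated and on how their data were collected.

Our results have several limits. They assume independent records and do not cover a buffer filled by a changing policy. Our total variation upper bounds let the number of windows grow, possibly exponentially in $n$, although the return bounds need no such growth. The general lower bound concerns one-step model error, so we do not claim that the return bound is optimal. It also takes effect only beyond a large polynomial in $1/\xi$, which we have not optimized.

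## Methods

### Networked MDP and decentralized models

The agents are the $n$ vertices of a graph of maximum degree at most Δ, and all local state and action spaces are finite. Let $N_i^k$ be the ball of radius $k$ around $i$. Contexts of radius κ are covered by passing to the κ-th power of the graph. Throughout, $0<\xi\le1/20$, $0<\rho\le1/2$, and

$$\beta=-\log(1-\rho),\qquad \alpha=-\beta^{-1}\log(1-\xi)\asymp\xi/\rho .$$

**Definition 1** (from [2]). *A kernel $p$ is ξ-dependent if some $\bar p(y|x)=\prod_i\bar p_i(y_i|x_i)$ satisfies $\max_xD_{TV}(p(\cdot|x),\bar p(\cdot|x))\le\xi$.*

The records are independent, with $x^t\sim\mu$ and $y^t\sim p(\cdot|x^t)$. We say that μ has *coverage* ρ if every value of every context has probability at least ρ. The agents may know the graph, ξ, ρ and μ. Fix a data-sharing radius $R\ge1$ and put $B=\max_i|N_i^{2R+2}|$.

**Definition 2.** *In a decentralized model, agent $i$ holds $(s_j^t,a_j^t,y_j^t)$ for all $t$ and all $j\in N_i^R$. At query $x$, it outputs $\hat y_i$ as an arbitrary function of these data, $x_i$, private randomness and a fresh shared seed. The kernel $\hat p(\cdot|x)$ is the law of $\hat y$ given the data and any random bits used in training. A product model uses no seed at query time.*

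Define

$$\mathcal E(\mu)=\inf\ \sup_{p\ \xi\text{-dependent}}\ \mathbb E\max_xD_{TV}\big(p(\cdot|x),\hat p(\cdot|x)\big),$$

where the infimum is over all sample sizes and decentralized models. Let $\mathcal E_{\rm prod}(\mu)$ be the same quantity for product models. Let $\mathcal E^*$ be the supremum of $\mathcal E(\mu)$ over all μ with coverage ρ.

We start with an elementary baseline. All proofs are in the Supplementary Information.

**Proposition 1.** *For binary states, $n\ge4B$ and any μ with coverage ρ,*

$$\tfrac15\min\{n\xi/B,\ 3/8\}\le\mathcal E_{\rm prod}(\mu)\le(n+1)\xi .$$

### The minimax model error

For either algorithm, let $\tilde p=\mathbb E\hat p$ be the output kernel obtained from one freshly drawn window. A subscript $U$ denotes the marginal on a set $U$ of agents.

**Theorem 1.** *Let $p$ be ξ-dependent and let μ have coverage ρ. For every $x$ and every nonempty $U$, Algorithm 1 satisfies*

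$$D_{TV}\big(\tilde p_U(\cdot|x),\bar p_U(\cdot|x)\big)\le1-|U|^{-\alpha}+\alpha+2\xi .\tag{2}$$

*Consequently, $\mathcal E^*\le1-n^{-\alpha}+\alpha+3\xi$.*

**Theorem 2.** *Suppose that states and actions are binary and $\rho\le2^{-\Delta-3}$. With $n_0=4B\xi^{-17}$,*

$$\mathcal E^*\ge1-(n_0/n)^{\alpha}-10\xi .$$

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$\big|\mathcal E^*-(1-n^{-\alpha})\big|\le\alpha\log n_0+10\xi .$$

*If $n\ge n_0^2$, then $\mathcal E^*\asymp\min\{1,\xi\rho^{-1}\log n\}$, with absolute constants.*

**Remark 1.** A binary agent of degree Δ has $2^{\Delta+2}$ contexts, so the condition on ρ is within a factor two of the largest possible coverage. The hard query in the proof has positive probability under μ. A central learner could therefore estimate its transition law by counting.

### Removing the dependence on network size

**Theorem 3.** *Suppose that each agent has at most $q\ge2$ states, that μ is known and has coverage ρ, and that the agents split into χ classes, each with mutually independent contexts under μ. If $\xi\le\rho/(68(q+1)^3)$, then for every ξ-dependent $p$, Algorithm 2 satisfies*

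$$\max_xD_{TV}\big(\tilde p(\cdot|x),p(\cdot|x)\big)\le34\chi(q+1)\,\xi/\rho .$$

*The same bound holds for $\mathcal E(\mu)$.*

**Remark 2.** If the pairs $(s_i,a_i)$ are independent under μ, coloring the square of the graph gives $\chi\le\Delta^2+1$. A window contains at most $\chi Kb^D$ records, which is polynomial in $n$, $1/\xi$ and $1/\rho$ for fixed $q$.

### Analysis of return error

A local policy has the form $\pi(a|s)=\prod_i\pi_i(a_i|s_{N_i})$. Fix an initial distribution, a discount $\gamma\in(0,1)$ and known rewards $r_i(s_i,a_i)\in[0,r_{\max}]$. Let $\eta^p[\pi]$ be the expected discounted sum of $n^{-1}\sum_ir_i$ under $p$.

**Theorem 4.** *Let Π be a fixed finite set of local policies. Run Algorithm 1 under the assumptions of Theorem 1, or Algorithm 2 under those of Theorem 3. With probability at least $1-\zeta$, every $\pi\in\Pi$ satisfies*

$$\frac{|\eta^{\hat p}[\pi]-\eta^p[\pi]|}{r_{\max}}\le\mathrm{Bias}+\frac1{(1-\gamma)^2}\sqrt{\frac{\log(2|\Pi|/\zeta)}{2W}}+\frac1{(1-\gamma)^3W}.$$

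*For Algorithm 1,*

$$\mathrm{Bias}=\frac1{n(1-\gamma)}\sum_{i=1}^n\sum_{k\ge1}\gamma^k\big(\alpha\log|N_i^k|+\alpha+3\xi\big)\le\frac{\alpha\log(\Delta+1)+\alpha+3\xi}{(1-\gamma)^3}.$$

*For Algorithm 2, $\mathrm{Bias}=34\chi(q+1)\xi/(\rho(1-\gamma)^2)$.*

**Proposition 2.** *Let $\Delta\ge3$, $k_0=\lceil\log_{\Delta-1}(1/\xi)\rceil$ and $\nu=\log_{\Delta-1}(1/\gamma)$. On every Δ-regular graph of girth greater than $2k_0$, there is a binary ξ-dependent system, with $r_{\max}=1$ and a fixed initial state, for which the infinite-data limit of local maximum likelihood has return error at least $0.3\gamma^2\xi^{\nu}$. This holds for every μ with positive coverage.*

The exponent ν is below one exactly when $\gamma(\Delta-1)>1$. The example is consistent with the bounds of [2], because its local errors relative to $\bar p$ converge to ξ rather than to zero.

## Supplementary Information

### S1. Proof of Proposition 1

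The conditional law of $y_i$ given $x_i$ is within ξ of $\bar p_i(\cdot|x_i)$. The product of these laws is therefore within $(n+1)\xi$ of $p$. Local empirical frequencies converge to them uniformly in $p$, which gives the upper bound.

For the lower bound, greedily choose $k=\min\{\lceil n/B\rceil,\lfloor1/(2\xi)\rfloor\}\ge4$ agents at pairwise distance greater than $2R+2$. All other agents always move to state 0. In system I, the chosen agents draw independent Bernoulli(ξ) states. In system II, they all copy one Bernoulli(ξ) variable. Both systems are ξ-dependent.

Fix a query, and let $\theta_i$ be the probability of state 1 learned by a chosen agent. Its law is the same in both systems. Let ε be the worst-case error of the model, and put $J=\{i:\theta_i<\xi\}$. In system I, the event that all agents of $J$ output 0 gives

$$\varepsilon\ge\mathbb E\Big[\prod_{i\in J}(1-\theta_i)-(1-\xi)^{|J|}\Big]\ge(1-\xi)^k\,\mathbb E\sum_i(\xi-\theta_i)_+\ge\tfrac12\,\mathbb E\sum_i(\xi-\theta_i)_+ .$$

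Hence $X=\sum_i\min(\theta_i,\xi)\le1/2$ has mean at least $k\xi-2\varepsilon$ in both systems. In system II, the event that some agent outputs 1 gives

$$\varepsilon\ge\mathbb E(1-e^{-X})-\xi\ge\tfrac34(k\xi-2\varepsilon)-\xi .$$

Since $k\ge4$, this yields $\varepsilon\ge k\xi/5$, which implies the claim. ∎

### S2. Proof of Theorem 1

Extend the window to an infinite sequence of records and condition on all inputs $x^t$. Independently for each $t$, couple $y^t$ with $\bar y^t\sim\bar p(\cdot|x^t)$ so that they agree with probability at least $1-\xi$.

Let $t_i$ be the first match of agent $i$, and put $t_*=\max_{i\in U}t_i$. Given the inputs, the variables $\bar y_i^t$ are independent over all pairs $(i,t)$. Therefore $(\bar y_i^{t_i})_{i\in U}$ has law exactly $\bar p_U(\cdot|x)$.

Coverage gives $\Pr(t_*>h)\le|U|e^{-\beta h}$ for every integer $h\ge0$. In particular, $t_*$ exceeds the window length with probability at most ξ. The left side of Eq. (2) is thus at most $1-\mathbb E(1-\xi)^{t_*}+\xi$.

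The same tail bound shows that $t_*$ is stochastically dominated by $\lceil(\log|U|+E)/\beta\rceil$, where $E$ is a standard exponential variable. Hence

$$\mathbb E(1-\xi)^{t_*}\ge(1-\xi)|U|^{-\alpha}\,\mathbb Ee^{-\alpha E}=\frac{(1-\xi)|U|^{-\alpha}}{1+\alpha}\ge|U|^{-\alpha}-\alpha-\xi .$$

This proves Eq. (2).

For either algorithm, $\hat p$ is an average of $W$ independent random kernels with mean $\tilde p$. Summing standard deviations over all entries gives

$$\mathbb E\max_xD_{TV}(\hat p(\cdot|x),\tilde p(\cdot|x))\le|\mathcal S|^2|\mathcal A|/\sqrt W,\tag{3}$$

where $\mathcal S$ and $\mathcal A$ are the global state and action spaces. Take $U$ to be all agents, add the distance ξ from $\bar p$ to $p$, and let $W\to\infty$. ∎

### S3. Proof of Theorem 2 and Corollary 1

We hide a sequence of global shocks in the records. For a group of agents to produce the right output, the shocks must approximately satisfy a linear equation. Different groups see different records, and this forces many independent equations.

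**Parameters.** Put

$$v=\frac{\xi}{1-\xi},\quad\tau=\xi^3,\quad m=\lceil\xi^{-14}\rceil,\quad\sigma=m^{-1/6},\quad k=\min\Big\{\lfloor\xi^{-2}\rfloor,\Big\lfloor\frac{\log(n/n_0)}\beta\Big\rfloor\Big\}.$$

If $k<1$, then $(n_0/n)^\alpha\ge1-\xi$ and the claim is trivial. Otherwise, set $J=\lceil e^{\beta k}/\xi\rceil$ and $G=kJ$. Then $mG\le4\xi^{-17}e^{\beta k}\le n/B$. We can therefore choose $mG$ *active* agents at pairwise distance greater than $2R+2$. Divide them into $G$ groups of size $m$.

**The sampling distribution.** Label states and actions by ±1, and let $x^*$ be the query with every coordinate $+1$. Independently for each group, toss a coin with success probability ρ. On success, every active agent $i$ in the group receives context $x_i^*$. On failure, each independently receives a uniform context different from $x_i^*$. All remaining coordinates are independent and uniform.

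We check that this μ has coverage ρ. An active agent has $L_i\le2^{\Delta+2}$ contexts. The context $x_i^*$ has probability ρ, and each other context has probability $(1-\rho)/(L_i-1)\ge1/L_i$. The context of an inactive agent overlaps at most one active context $x_i$ and does not contain $a_i$. Restricting to $a_i=-1$ shows that each of its values has at least half its uniform probability, hence at least $2^{-\Delta-3}\ge\rho$.

**The systems.** Give each active agent a sign $\epsilon_i\in\{\pm1\}$. The kernel $p^\epsilon$ first draws a variable $z$, equal to $1$ with probability ξ and to $-v$ otherwise. Thus $\mathbb Ez=0$ and $\mathbb Ez^2=v\le1$. Given $z$, the active agents with $x_i=x_i^*$ independently output signs of mean $\sigma\epsilon_iz$. Every other agent outputs $+1$. Fixing $z=-v$ gives a product of local kernels, so $p^\epsilon$ is ξ-dependent.

Define

$$T_g(y)=\frac1{\sigma m}\sum_{i\in g}\epsilon_iy_i,\qquad A^\epsilon=\{y:\ |T_g(y)+v|\le\tau\text{ for every group }g\}.$$

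We have $m\sigma^2=m^{2/3}\ge\xi^{-9}$ and $\beta\le1$. At query $x^*$ and given $z=-v$, Hoeffding's inequality bounds the probability of missing $A^\epsilon$ by

$$2Ge^{-m\sigma^2\tau^2/2}\le4\xi^{-3}\exp(\xi^{-2}-\xi^{-3}/2)\le\xi .$$

Hence

$$p^\epsilon(A^\epsilon|x^*)\ge1-2\xi .\tag{4}$$

Now fix any decentralized model and any sample size. Draw the signs $\epsilon_i$ independently and uniformly, and let $\hat y$ be the model's output at $x^*$. We bound $\Pr(\hat y\in A^\epsilon)$ over all sources of randomness.

**Step 1: each group statistic is nearly linear.** Let $\mathcal F$ be generated by all inputs $x^t$, the shared seed and the training bits. Let $z_t$ be the value of $z$ in record $t$. Let $M_g$ be the set of records in which the coin of group $g$ succeeded.

Given $\mathcal F$, the only random data held by an active agent $i\in g$ are $(y_i^t)_{t\in M_g}$. Its expected output is a function $f_i:\{\pm1\}^{M_g}\to[-1,1]$ of these data. Expand the group average as

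$$\frac1m\sum_{i\in g}f_i(u)=\sum_{S\subseteq M_g}c_g(S)\prod_{t\in S}u_t .$$

Parseval's identity gives $\sum_Sc_g(S)^2\le1$.

Given $\mathcal F$ and $\mathbf z=(z_t)$, the variables $\epsilon_i\hat y_i$ are independent. So $T_g(\hat y)$ has conditional variance at most $1/(m\sigma^2)$. Averaging over the signs removes the terms of even degree, which leaves

$$\mathbb E[T_g(\hat y)\mid\mathcal F,\mathbf z]=\sum_{|S|\text{ odd}}\sigma^{|S|-1}c_g(S)\prod_{t\in S}z_t .$$

Let $\ell_g=\sum_{t\in M_g}c_g(\{t\})z_t$ be the linear part. The monomials in $\mathbf z$ are orthogonal and have second moment at most one. Therefore

$$\mathbb E[(T_g(\hat y)-\ell_g)^2\mid\mathcal F]\le\frac1{m\sigma^2}+\sigma^4=2m^{-2/3}\le2\xi^9 .\tag{5}$$

**Step 2: selecting a triangular family.** Call $g$ *flat* if every coefficient of $\ell_g$ has absolute value at most $4\tau$. Otherwise, its *pivot* is the first index whose coefficient exceeds $4\tau$ in absolute value.

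Split the groups into $k$ batches of size $J$. From each batch in turn, select the first group $g$ such that $M_g$ contains no pivot of a previously selected group.

The inputs visible to different groups are independent. So, given the seed and the training bits, the pairs $(M_g,\ell_g)$ are independent across groups. Each group avoids the earlier pivots with probability at least $e^{-\beta k}$. The selection therefore fails with probability at most

$$k(1-e^{-\beta k})^J\le\xi^{-2}e^{-1/\xi}\le\xi .$$

The selection is determined by $\mathcal F$. Condition on an outcome of $\mathcal F$ for which it succeeds, with selected groups $g_1,\dots,g_k$. By Eq. (5) and Markov's inequality, the probability that $|T_{g_j}(\hat y)-\ell_{g_j}|>\tau$ for some $j$ is at most $2k\xi^9/\tau^2\le2\xi$. Outside this event, $\hat y\in A^\epsilon$ implies

$$|\ell_{g_j}+v|\le2\tau\qquad(j=1,\dots,k).\tag{6}$$

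**Step 3: the probability of Eq. (6).** Suppose that some selected group is flat, with linear form $\ell$. If $\operatorname{Var}\ell\le\xi^3$, then Chebyshev's inequality and $v-2\tau\ge\xi/2$ bound the probability by $4\xi$. Otherwise, since the summands of $\ell$ are bounded by $4\tau$, the Berry–Esseen theorem puts $\ell$ within Kolmogorov distance $4\tau/\sqrt{\operatorname{Var}\ell}$ of the centered Gaussian with the same variance. An interval of length $4\tau$ then has probability at most $10\tau/\sqrt{\operatorname{Var}\ell}\le10\xi^{3/2}\le4\xi$.

Suppose instead that no selected group is flat. The pivots $t_1,\dots,t_k$ are distinct, and $\ell_{g_j}$ does not involve $z_{t_1},\dots,z_{t_{j-1}}$. Fix all non-pivot variables. If two assignments of the pivot variables differ, take the largest $j$ at which they differ. Their values of $\ell_{g_j}$ then differ by more than $4\tau(1+v)$, so they cannot both satisfy Eq. (6). At most one assignment is admissible, and its probability is at most $(1-\xi)^k$.

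**Conclusion.** The three steps give $\Pr(\hat y\in A^\epsilon)\le(1-\xi)^k+7\xi$. By Eq. (4), some choice of signs has expected model error at least $1-(1-\xi)^k-9\xi$.

If $k=\lfloor\xi^{-2}\rfloor$, then $(1-\xi)^k\le\xi$. Otherwise, $(1-\xi)^k\le(1-\xi)^{k+1}+\xi\le(n_0/n)^\alpha+\xi$. Theorem 2 follows.

The first claim of Corollary 1 follows from Theorems 1 and 2, since $\min\{1,(n_0/n)^\alpha\}-n^{-\alpha}\le\alpha\log n_0$. For the second claim, put $h=\min\{1,\frac\alpha2\log n\}$. When $n\ge n_0^2$, we have $1-(n_0/n)^\alpha\ge0.6h$. Also $10\xi\le0.5h$, because $\alpha\ge\xi$ and $\log n_0\ge20$. Thus $\mathcal E^*\ge0.1h$, and Theorem 1 gives the matching upper bound. ∎

### S4. Proof of Theorem 3

Fix a query $x$ and a class $U$. Put $\theta_i=\bar p_i(\cdot|x_i)$, $\Theta=\bigotimes_{i\in U}\theta_i$ and $\delta=1/(8b^2)$. The number of matches at a node has mean at least $16b$, so Chernoff's bound gives $\delta_i\le e^{-2b}\le\delta$.

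**Step 1: Eq. (1) is a probability distribution.** Its total mass is one. The value $\Phi(w^{j\leftarrow u_j})$ occurs at least twice in $w^{j\leftarrow u_j}$, so it occurs in $w$. Negative mass is thus placed only on entries of $w$. At each such entry, the bracket has mass at least $1/b-b\delta_i\ge0$.

**Step 2: a clean node tolerates one faulty child.** Call a node *clean* if its records are generated by μ and $\bar p$. For fixed child values $u$, average over these records. The output law of agent $i$ is then

$$\Psi_i(u)=\theta_i+\delta_i\Big[e_{\Phi(u)}+(b-1)\,\mathbb Ee_{\Phi(w)}-\sum_j\mathbb Ee_{\Phi(w^{j\leftarrow u_j})}\Big],\qquad w\sim\theta_i^{\otimes b}.\tag{7}$$

This formula has two consequences.

- **(a)** If $u_j$ is fixed and the other entries are independent draws from $\theta_i$, then $\mathbb E\Psi_i(u)=\theta_i$. In expectation, the first term in the bracket cancels summand $j$, and the second term cancels the remaining summands.
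- **(b)** Changing one entry of $u$ changes $\Psi_i(u)$ by at most $2\delta$ in total variation, since only two terms change.

In a clean record, the pairs $(x_i^t,y_i^t)$ for $i\in U$ are independent. Given child vectors $u^1,\dots,u^b$, the joint output law is therefore $\bigotimes_{i\in U}\Psi_i(u_i^1,\dots,u_i^b)$. Let $\Psi(Q^1,\dots,Q^b)$ be its integral against $Q^1\otimes\dots\otimes Q^b$. This map is multilinear on signed measures.

By (a), the value of Ψ is Θ when one argument is a point mass and all others are Θ. By linearity,

$$\Psi(\Theta,\dots,\Theta,Z,\Theta,\dots,\Theta)=0\quad\text{whenever }Z\text{ has total mass zero.}\tag{8}$$

Write $\|\cdot\|_1$ for the $\ell^1$ norm. For a measure $E$ of total mass zero, let $\|E\|_L$ be the supremum of $|\int f\,dE|$ over functions $f$ that are 1-Lipschitz in Hamming distance. Then

$$\|\Psi(Q^1,\dots,Q^b)\|_1\le\prod_l\|Q^l\|_1,\qquad\|\Psi(\dots,E,\dots)\|_L\le2\delta\|E\|_L\prod_{l\ne j}\|Q^l\|_1,\tag{9}$$

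where $E$ occupies position $j$. The first inequality is immediate. For the second, changing $u_i^j$ changes only factor $i$ of the joint output law. By (b), the expectation of a 1-Lipschitz function of the output is then $2\delta$-Lipschitz in $u^j$.

**Step 3: recursion in two norms.** Let $Q_d$ be the joint law of the values at a node of height $d$, under the true kernel $p$. The children of a node are independent of each other and of its records. Replacing those $K$ records by clean ones costs at most $K\xi$ in total variation. Hence

$$Q_{d+1}=\Psi(Q_d,\dots,Q_d)+\Gamma_d,\qquad\|\Gamma_d\|_1\le2K\xi .$$

Put $a=4K\xi$. Since $K\le17b/\rho$, the hypothesis on ξ gives $b^2a\le1$. We claim that

$$Q_d-\Theta=A_d+E_d,\qquad\|A_d\|_1\le a,\qquad\|E_d\|_L\le n2^{-d},$$

where both parts have total mass zero. For $d=0$, take $A_0=0$.

For the inductive step, put $Z=Q_d-\Theta$. Expand $\Psi(\Theta+Z,\dots,\Theta+Z)$ according to the first two positions at which $Z$ is chosen. Terms containing exactly one $Z$ vanish by Eq. (8), so

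$$\Psi(Q_d,\dots,Q_d)=\Theta+\sum_{j<l}\Lambda_{jl}(Z,Z).$$

Here $\Lambda_{jl}$ is Ψ with its two arguments in positions $j$ and $l$, with Θ in the other positions before $l$, and with $Q_d$ in the positions after $l$. Define

$$A_{d+1}=\Gamma_d+\sum_{j<l}\Lambda_{jl}(A_d,A_d),\qquad E_{d+1}=\sum_{j<l}\big[\Lambda_{jl}(A_d,E_d)+\Lambda_{jl}(E_d,Z)\big].$$

Both have total mass zero, and their sum is $Q_{d+1}-\Theta$. By Eq. (9),

$$\|A_{d+1}\|_1\le\frac a2+\frac{b^2a^2}2\le a,\qquad\|E_{d+1}\|_L\le b^2\delta(a+2)\|E_d\|_L\le\frac38\|E_d\|_L .$$

This proves the claim.

Indicator functions are 1-Lipschitz, so $D_{TV}(Q_D,\Theta)\le a/2+n2^{-D}\le(2K+1)\xi$. Different classes use disjoint records and have independent outputs. Summing over classes and adding the distance from $\bar p$ to $p$ gives an error of at most $\chi(2K+2)\xi\le34\chi b\xi/\rho$. Equation (3) gives the bound on $\mathcal E(\mu)$. ∎

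### S5. Proof of Theorem 4

Normalize $r_{\max}=1$ and fix a local policy.

**Bias.** We use a localized form of the simulation lemma [20]. Let $V_k(s)$ be the expected reward of agent $i$ at time $k$ under $\bar p$, starting from $s$. By induction on $k$, it depends only on $s_{N_i^{k+1}}$.

For any kernel $p'$, replace $\bar p$ by $p'$ one transition at a time. The difference between the two expected rewards of agent $i$ at time $t$ is

$$\sum_{k=1}^t\mathbb E_{p'}\sum_y\big(p'-\bar p\big)(y\mid x^{(t-k)})\,V_{k-1}(y),$$

where $x^{(h)}$ is the state–action pair at time $h$. Since $0\le V_{k-1}\le1$, discounting and averaging over agents give

$$|\eta^{p'}-\eta^{\bar p}|\le\frac1{n(1-\gamma)}\sum_i\sum_{k\ge1}\gamma^k\max_xD_{TV}\big(p'_{N_i^k}(\cdot|x),\bar p_{N_i^k}(\cdot|x)\big).$$

Apply this to $p'=p$ and to $p'=\tilde p$. For Algorithm 1, use Eq. (2) together with $1-u^{-\alpha}\le\alpha\log u$ and $|N_i^k|\le(\Delta+1)^k$. For Algorithm 2, use the bound $\chi(2K+1)\xi$ on the distance from $\tilde p$ to $\bar p$ obtained in S4. In both cases, $|\eta^{\tilde p}-\eta^p|\le\mathrm{Bias}$.

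**Sampling error.** The first $t$ simulated transitions select distinct windows except with probability at most $\binom t2/W$. When they do, the trajectory has the same law as under $\tilde p$, after averaging over the data. Hence

$$|\mathbb E\eta^{\hat p}-\eta^{\tilde p}|\le\frac1W\sum_t\gamma^t\binom t2\le\frac1{(1-\gamma)^3W}.$$

Changing one window changes $\hat p$ by at most $1/W$ in total variation at every query. It therefore changes the return by at most $\sum_tt\gamma^t/W\le1/((1-\gamma)^2W)$. McDiarmid's inequality and a union bound over Π complete the proof. ∎

### S6. Proof of Proposition 2

Use states $\{0,1\}$, rewards $r_i=1-s_i$ and the all-zero initial state. Actions have no effect. Let $\bar p$ set $y_i=\max_{j\in N_i}s_j$. Let $p$ follow $\bar p$ with probability $1-\xi$, and otherwise set every state to 1.

In the limit of local maximum likelihood, each agent follows $\bar p_i$ and is also set to 1 with probability ξ, independently of the others. The probability that $s_i=0$ at time $t$ is $(1-\xi)^t$ in the true system. In the model it is $(1-\xi)^{\sum_{k<t}|N_i^k|}$, which is no larger.

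The girth assumption gives $|N_i^{k_0}|\ge(\Delta-1)^{k_0}\ge1/\xi$. The term $t=k_0+1$ alone thus contributes at least

$$\gamma^{k_0+1}\big[(1-\xi)^{k_0+1}-e^{-1}\big]$$

to the return error. For $\xi\le1/20$, we have $(k_0+1)\xi\le(\log_2(1/\xi)+2)\xi\le0.32$, so the bracket is at least $0.3$. Finally, $\gamma^{k_0+1}\ge\gamma^2\xi^\nu$. ∎
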